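# The Easiest Case of Collaborative Filtering: Lower Bounds on the Number of Rankings When Classes Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*— Users fall into $C$ classes of about $N$ users each, the members of a class agree on all $I$ items, and every user ranks $m$ random items. Marbach's lower bound on the number of rankings needed to identify the classes rests on the premise that the easiest case is *complete separation*, in which different classes disagree on every item. We ask when this premise is true, and what the easiest case is otherwise. The premise holds if an item receives on average at least $\lambda_C=\log\frac{\sqrt{8C-15}-1}{2}$ rankings from each class. For large $C$ it fails at every value up to $\lambda_C-(\log C)^5/C$. In the many-item case, complete separation needs $Nm^2/I\sim\frac12\log N$, while the easiest overlap needs only $Nm^2/I=\Theta\big(\frac{\log C}{C\log\log C}\log N\big)$. This order is attained by an error-correcting code, and no form of overlap does better. We also determine the effect of a bounded ranking scale in this case, and the behaviour between the two extremes.**

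## I. INTRODUCTION

A recommender system that knows which users share a taste can pool their rankings. How many rankings does it need to find these groups? Marbach [1] studied this question in a model with $C$ classes of identical users. He assumed that different classes disagree on every item, reduced the problem to the connectivity of a random graph, and placed the requirement at $Nm^2/I\approx\log N$. He argued that agreements between classes can only make the task harder, so that the bound holds in general.

Overlap, however, has a second effect. Suppose that we must decide whether a user belongs to class $x$ or to class $y$. Under complete separation, a comparison with a member of a third class $z$ is useless, because the two users disagree in either case. If $z$ agrees with $x$ more often than with $y$, the same comparison is evidence. Overlap weakens the comparisons with two classes, but it can make the comparisons with the other $C-2$ informative.

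This leads to the question of this paper: "Among all the ways in which $C$ classes can overlap, which one needs the fewest rankings?" The answer gives the lower bound that holds for the general model.

## II. PROBLEM FORMULATION

There are $n=CN$ users and $I=I_N$ items. The classes $\sigma(u)$ of the users are independent and uniform on $[C]=\{1,\dots,C\}$. User $u$ ranks a uniformly random set $S_u$ of $m=m_N$ items, independently of everything else, and gives item $i$ the ranking $r_{\sigma(u)}(i)\in[0,1]$.

Item $i$ defines a partition $\Pi_i$ of $[C]$, in which two classes share a block if they give $i$ the same ranking. An *overlap pattern* is a probability distribution $\pi$ on the partitions of $[C]$. The $\Pi_i$ are drawn independently from $\pi$, and an adversary then assigns distinct ranking values to the blocks of each $\Pi_i$. Complete separation is the pattern in which all blocks are singletons. If the ranking scale has only $q$ values, the partitions may have at most $q$ blocks, and we call $\pi$ a *$q$-level pattern*. We write $a_{xy}$ for the probability that $x$ and $y$ share a block.

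An algorithm sees the rankings and knows $C$. It *succeeds* if it outputs the partition of the users into classes. (The adversary in [1] may create additional classes. Once overlap is allowed this has to be excluded, since any user could be declared a class of its own.)

We fix $C$ and $\pi$, and let $N\to\infty$ with
$$\lambda_N=\frac{Nm}{I}\to\lambda\in[0,\infty),\qquad \frac{Nm^2}{I\log N}\to\gamma\in(0,\infty).$$
We call $\lambda$ the *load*. It is the average number of rankings that an item receives from one class, and $\tau=C\lambda$ is the number it receives in total. The many-item case of [1] is $\lambda=0$. Logarithms are natural. Limits in $C$ are always taken after the limit in $N$.

## III. SINGLE-ITEM MODEL

We first describe what one item says about one user when the classes of all other users are known. Put $p=e^{-\lambda}$. Let $Z\subseteq[C]$ contain each class independently with probability $1-p$, and let $K=|Z|$. The set $Z$ represents the classes of the other users who ranked the item. Draw $\Pi\sim\pi$ independently, and let $\Pi(x)$ be the block of $x$. The *view* of class $x$ is
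$$\big(Z,\ \Pi|_Z,\ \Pi(x)\cap Z\big),$$
and $P_x$ denotes its distribution. A view is *empty* if $Z=\emptyset$.

For $t\in[0,1]$ let $\varphi_{xy}(t)=\sum P_x^tP_y^{1-t}$, summed over the common support. For $\lambda>0$ define
$$\rho_{xy}=\min_{0\le t\le1}\varphi_{xy}(t),\qquad \mathcal E(\pi,\lambda)=\min_{x\ne y}\log\frac1{\rho_{xy}},\qquad D(\pi,\lambda)=\frac{\mathcal E(\pi,\lambda)}{\lambda}.$$
We also use the Hellinger distance $H$, given by $H^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$.

**Lemma 1:**

(i) The function $-\lambda^{-1}\log\varphi_{xy}(t)$ extends continuously to $(\lambda,t)\in[0,\infty)\times[0,1]$. This defines $D(\pi,0)$.

(ii) $H^2(P_x,P_y)\le1-\rho_{xy}\le2H^2(P_x,P_y)$.

(iii) $\mathcal E(\pi,\lambda)$ is nondecreasing in $\lambda$. The value of $\varphi_{xy}(1/2)$ computed conditionally on $K=k$ is nonincreasing in $k$.

(iv) $D(\pi,\lambda)\ge e^{-\tau}\min_{x\ne y}\sum_z H^2\big(\mathrm{Ber}(a_{xz}),\mathrm{Ber}(a_{yz})\big)$.

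*Proof:* We have $\varphi_{xy}(t)=\sum_Z\mathbb P(Z)\varphi_Z(t)$, where the continuous functions $\varphi_Z:[0,1]\to[0,1]$ do not depend on $\lambda$, and $\varphi_\emptyset=1$. This gives (i).

For the first inequality in (ii), take $t=1/2$. For the second, note that $ta+(1-t)b-a^tb^{1-t}$ is nonnegative. Adding the same expression with $t$ replaced by $1-t$ gives at most $(\sqrt a-\sqrt b)^2$. Sum over the views for $0<t<1$, and use continuity at the endpoints.

For (iii), the view for $Z$ determines the view for a random subset of $Z$. Applying the same random map to $P_x$ and $P_y$ cannot decrease $\varphi_{xy}$.

For (iv), use $\log(1/\rho_{xy})\ge H^2(P_x,P_y)$ and keep only the terms $Z=\{z\}$. Each has probability $(e^\lambda-1)e^{-\tau}\ge\lambda e^{-\tau}$. ■

The quantity $D$ determines the number of rankings that a given pattern requires.

**Proposition 1:** If $\gamma D(\pi,\lambda)<1$, the adversary can make the success probability of every algorithm tend to $0$, even if the algorithm knows $\pi$. If $\gamma D(\pi,\lambda)>1$, some algorithm succeeds with probability tending to $1$ against every adversary. It depends on $\pi$ only through two tuning constants, which must be large enough.

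The proof follows a familiar scheme and is given in the appendix.

Under complete separation, the views of $x$ and $y$ coincide if $x,y\notin Z$, and distinguish the two classes with certainty otherwise. Hence $\rho_{xy}=p^2$ and $D=2$. The threshold is $Nm^2/I\sim\frac12\log N$ at every load. It is half the connectivity threshold because a user can also be classified by elimination.

*Example:* Arrange $C=16$ classes in a $4\times4$ grid. Let half of the items be ranked according to the row and half according to the column. If $x$ and $y$ share a row or a column, eight classes $z$ each contribute $1-1/\sqrt2$ to the sum in Lemma 1(iv). Otherwise eight classes contribute this amount and two contribute $1$. Thus $D(\pi,0)\ge8-4\sqrt2>2.34$. In the many-item case with $\gamma=0.45$, these overlapping classes can be identified and completely separated classes cannot.

## IV. MAIN RESULTS

Let $D^*(C,\lambda)$ be the supremum of $D(\pi,\lambda)$ over all patterns, and let $D_q^*(C,\lambda)$ be the supremum over $q$-level patterns, with $D^*_\infty=D^*$. By Proposition 1, the best lower bound that holds for all patterns is
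$$\frac{Nm^2}{I}\ \ge\ (1-o(1))\,\frac{\log N}{D^*(C,\lambda)}.$$
Complete separation is the easiest case exactly when $D^*=2$.

**Theorem 1:** Let $\lambda_2=0$, and for $C\ge3$ let
$$\lambda_C=\log\frac{\sqrt{8C-15}-1}{2}=\tfrac12\log(2C)+O(C^{-1/2}).$$

(a) If $\lambda\ge\lambda_C$, then $D^*(C,\lambda)=2$. If $\lambda>\lambda_C$, only complete separation attains this value.

(b) For all sufficiently large $C$ and all $0\le\lambda\le\lambda_C-(\log C)^5/C$, we have $D^*(C,\lambda)>2$.

Since $\lambda_3=0$, complete separation is always the easiest case for two or three classes. The next theorem shows how much overlap can gain when there are many classes and items are rarely ranked.

**Theorem 2:** There are absolute constants $c_1,c_2,C_0>0$ such that for $C\ge C_0$, $2\le q\le\infty$ and $0\le\lambda\le1/C$,
$$c_1\,\frac{C\log\min(q,\log C)}{\log C}\ \le\ D_q^*(C,\lambda)\ \le\ c_2\,\frac{C\log\min(q,\log C)}{\log C}.$$

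In terms of the total number $n$ of users, complete separation needs $nm^2/I\sim\frac C2\log n$. For the easiest pattern, the factor $C/2$ is replaced by $\Theta(\log C/\log\log C)$. With binary rankings it is $\Theta(\log C)$.

For the remaining loads we use $\mathcal E^*=\lambda D^*$. At a positive load, the lower bound on the number of rankings per user is $m\sim\log N/\mathcal E^*$. Define $\ell$ by $\ell^\ell=\log C$, so that $\ell\sim\log\log C/\log\log\log C$.

**Theorem 3:** Fix $\varepsilon\in(0,1)$ and let $C\to\infty$. The following hold uniformly in $\tau=C\lambda$.

(a) If $1\le\tau\le(1-\varepsilon)\ell$, then $\mathcal E^*\to0$ and $\mathcal E^*=\tau^{\ell}(\log C)^{-1+o(1)}$.

(b) If $\tau\ge(1+\varepsilon)\ell$, then $\mathcal E^*=(1+o(1))\max(\log\tau,\ 2\tau/C)$.

Thus there is a second sharp transition. As $\tau$ passes $\ell$, the required value of $m/\log N$ drops from one that diverges with $C$ to one that vanishes.

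## V. RELATED WORK

The class model is due to Awerbuch et al. [2]. The user graph of [1] is a uniform random intersection graph, whose connectivity threshold was established in [3], [4].

For a *given* block model, exact recovery is governed by a Chernoff-type divergence. Abbe and Sandon [5] proved this for the stochastic block model, and Yun and Proutiere [6] for its labeled version. At $\lambda=0$, our $D$ is their divergence for the labels "agree" and "disagree". Bipartite models are treated in [7], [8]. Proposition 1 is a result of this kind and serves only as a tool. Its proof uses the genie argument and the two-stage classification familiar from [5], [6]. We include it because our comparisons are dependent and some views have probability zero.

Aditya, Dabeer and Dey [9] and Xu et al. [10] consider random binary block-constant ranking matrices. In the noiseless square case with a growing number of classes, the sufficient condition of [10] is $Nm^2/I\ge\mathrm{const}\cdot\log n$ in our notation. This has the same form as the bound of [1].

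These works take the relation between the classes as given. We know of no earlier work that optimizes the threshold over all overlap patterns, or that determines when complete separation is optimal. Lemma 4 below adapts Maurey's empirical method [11] to the Hellinger distance, and Lemma 5 starts from the usual random coding argument.

## VI. PROBABILITY THAT TWO CLASSES ARE CONFOUNDED

Call $x$ and $y$ *confounded* if $\Pi(x)\cap Z=\Pi(y)\cap Z$, and let $g_{xy}(\pi)$ be the probability of this event. Write $b_x=|\Pi(x)|$. Given $\Pi$, the probability is
$$1\ \text{ if }\Pi(x)=\Pi(y),\qquad p^{\,b_x+b_y}\ \text{ otherwise.}\tag{1}$$

**Lemma 2:** $\rho_{xy}\ge g_{xy}(\pi)$.

*Proof:* Using the same $\Pi$ and $Z$ couples the two views so that they are equal with probability $g_{xy}$. Hence $\varphi_{xy}(t)\ge\sum\min(P_x,P_y)\ge g_{xy}$. ■

This would be an equality if the view included all of $\Pi$. The next lemma nearly achieves this by using so few partitions that $\Pi|_Z$ usually reveals $\Pi$. It allows $Z$ to have any distribution.

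**Lemma 3:** Let $C\ge3$, and let $\nu$ be a pattern with $g_{xy}(\nu)\le g$ for all $x\ne y$. Let $\beta=\mathbb P(\Pi|_Z=\Pi'|_Z)$, where $\Pi,\Pi'\sim\nu$ and $Z$ are independent. Then some pattern $\pi$ satisfies
$$\varphi_{xy}(1/2)\le g+5(\beta\log C)^{1/3}\qquad\text{for all }x\ne y.$$

*Proof:* Draw $\Pi^1,\dots,\Pi^T$ independently from $\nu$, and let $\pi$ be their empirical distribution. By Hoeffding's inequality [12], $g_{xy}(\pi)>g+\sqrt{(\log C)/T}$ has probability at most $C^{-2}$. The probability that this happens for some pair is less than $1/2$.

Let $\alpha$ be the probability, over $Z$ and a uniform index $s$, that $\Pi^s|_Z=\Pi^{s'}|_Z$ for some $s'\ne s$. Then $\mathbb E\alpha\le T\beta$, so $\alpha\le2T\beta$ with probability at least $1/2$. Fix a sample for which both bounds hold.

The pair $(Z,\Pi|_Z)$ has the same law under $P_x$ and $P_y$. When it determines the index $s$, it determines both views. The conditional value of $\varphi_{xy}(1/2)$ is then $1$ if $x$ and $y$ are confounded, and $0$ if not. In all other cases the conditional value is at most $1$. Therefore
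$$\varphi_{xy}(1/2)\le g+\sqrt{(\log C)/T}+2T\beta.$$
Take $T=\lceil\beta^{-2/3}(\log C)^{1/3}\rceil$. ■

## VII. THE MANY-ITEM CASE

In this section we prove Theorem 2, and $C$ is large throughout. We first show that every pattern has two classes with close views. Let $B_k\le k!$ be the number of partitions of a $k$-element set.

**Lemma 4:** Put $Q=\lceil\log C\rceil$, $q'=\min(q,Q+1)$, $T=\lfloor\log(C/3)/\log q'\rfloor$ and
$$\Delta=\sum_{k\ge1}\mathbb P(K=k)\min\Big(1,\frac{B_{k+1}}{T}\Big).$$
Every $q$-level pattern has classes $x\ne y$ with $1-\rho_{xy}\le24\Delta+12\tau/Q$.

*Proof:* Draw $T$ independent partitions from $\pi$. Let $\hat P_x$ be the law of the view under their empirical distribution.

Given $Z$ with $|Z|=k$, a view describes a partition of $Z$ and one extra point, so it has at most $B_{k+1}$ possible values. If a value has conditional probability $\theta>0$ and empirical frequency $\hat\theta$, then
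$$\mathbb E\big(\sqrt{\hat\theta}-\sqrt\theta\big)^2\le\mathbb E(\hat\theta-\theta)^2/\theta\le1/T.$$
There is no error when $k=0$, and $H^2\le1$ always. Averaging over $Z$ gives $\mathbb EH^2(P_x,\hat P_x)\le\Delta$. We can therefore fix a sample for which at least $C/2$ classes satisfy $H^2(P_x,\hat P_x)\le2\Delta$.

If $q>Q+1$, call a block *small* when it has fewer than $C/Q$ elements. If $q\le Q+1$, call no block small. The *signature* of $x$ lists, for each sampled partition, the block of $x$, replaced by the symbol "small" when that block is small.

There are at most $(q')^T<C/2$ signatures, so two of the classes found above, say $x$ and $y$, have the same signature. Under the empirical pattern they are confounded unless $Z$ meets one of two small blocks. This has probability at most $2\lambda C/Q$. Since $H^2$ is at most the total variation distance, $H^2(\hat P_x,\hat P_y)\le2\tau/Q$.

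The triangle inequality for $H$ gives $H^2(P_x,P_y)\le3(4\Delta+2\tau/Q)$. Now apply Lemma 1(ii). ■

The matching construction gives each class a short list of traits and lets each item depend on one trait.

**Lemma 5:** Put $Q=\min(q,\lfloor\sqrt{\log C}\rfloor)$ and $T=\lceil8\log C/\log Q\rceil$. Some $Q$-level pattern satisfies $D(\pi,\lambda)\ge e^{-\tau}C/(100T)$ for all $\lambda$.

*Proof:* Give the classes independent uniform words in $[Q]^T$. An item picks a uniform position and partitions the classes by their letters in that position.

Two words are at Hamming distance at most $T/8$ with probability at most
$$\binom{T}{\lfloor T/8\rfloor}Q^{-7T/8}\le2^{0.55T}Q^{-7T/8}\le Q^{-0.325T}\le C^{-2.6}.$$
Condition on the words of $x$ and $y$, and suppose that their distance is $d>T/8$. For a third class $z$, let $U=Ta_{xz}$ and $V=Ta_{yz}$ count the positions in which $z$ agrees with $x$ and with $y$. Put $\mu=T/Q\ge1$.

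Write $U-V=\sum_s\xi_s$ and $U+V=\sum_s\eta_s$ as sums over positions. The pairs $(\xi_s,\eta_s)$ are independent, with $\mathbb E\xi_s=0$, $\mathbb E\eta_s=2/Q$ and $\xi_s^2\eta_s=\xi_s^2$. Hence
$$\mathbb E(U-V)^2=\frac{2d}{Q}\ge\frac\mu4,\qquad \mathbb E\big[(U-V)^2(U+V)\big]\le\frac{2d}{Q}(1+2\mu).$$
With $0/0=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E(\sqrt U-\sqrt V)^2\ge\mathbb E\frac{(U-V)^2}{2(U+V)}\ge\frac{\big(\mathbb E(U-V)^2\big)^2}{2\,\mathbb E[(U-V)^2(U+V)]}\ge\frac{\mu/4}{2(1+2\mu)}\ge\frac1{24}.$$

The $C-2$ variables $H^2(\mathrm{Ber}(a_{xz}),\mathrm{Ber}(a_{yz}))$ are therefore conditionally independent, lie in $[0,1]$, and have mean at least $1/(48T)$. By Hoeffding's inequality, their sum is below $C/(100T)$ with probability $e^{-\Omega(C/T^2)}=o(C^{-2})$. A union bound over the pairs and Lemma 1(iv) complete the proof. ■

*Proof of Theorem 2:* In both lemmas, $T$ has order $\log C/\log\min(q,\log C)$. The lower bound on $D_q^*$ is Lemma 5.

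For the upper bound, note that
$$\mathbb P(K\ge k)\le\binom Ck\lambda^k\le\frac{\tau^k}{k!}.\tag{2}$$
Differentiating $\sum_kB_kw^k/k!=\exp(e^w-1)$ at $w=1$ gives $\sum_kB_{k+1}/k!=e^e$. For $0<\tau\le1$ we therefore have $\Delta\le e^e\tau/T$.

Since $T=O(Q)$ in Lemma 4, every $q$-level pattern has a pair with $1-\rho_{xy}=O(\tau/T)$. As $T\to\infty$ with $C$, this gives $\mathcal E=O(\tau/T)$ and $D=O(C/T)$. The bound extends to $\lambda=0$ by continuity, for each pattern separately. ■

## VIII. THE HIGH-LOAD CASE

In this section we prove Theorem 1. For $C\ge3$, the number $p_C=e^{-\lambda_C}$ is the positive root of $2(C-2)p^2=1+p$. For every $C\ge2$, the condition $\lambda\ge\lambda_C$ is thus equivalent to $2(C-2)p^2\le1+p$.

*Proof of Theorem 1(a):* Let $\lambda>0$ and fix a partition. It has $S=\sum_x(b_x-1)$ ordered pairs $x\ne y$ in a common block. For each of them, (1) exceeds $p^2$ by $1-p^2$. For a pair in different blocks,
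$$p^2-p^{b_x+b_y}\le p^2(1-p)\big((b_x-1)+(b_y-1)\big).$$
If $b_x>1$, at most $C-2$ classes lie outside the block of $x$. Summing over ordered pairs and averaging over $\pi$ gives
$$\sum_{x\ne y}\big(g_{xy}(\pi)-p^2\big)\ge(1-p)\big(1+p-2(C-2)p^2\big)\,\mathbb ES.$$

For $\lambda\ge\lambda_C$ the right side is nonnegative. By Lemma 2, some pair has $\rho_{xy}\ge p^2$, so $D\le2$. For $\lambda>\lambda_C$ the inequality is strict unless $\mathbb ES=0$, which means complete separation. The case $\lambda=0$, $C\le3$ follows by continuity. ■

*Proof of Theorem 1(b):* For $\lambda\le1/C$, use Theorem 2. For $1/C\le\lambda\le1/\log C$, Theorem 2 and Lemma 1(iii) give $\mathcal E^*\ge c_1\log\log C/\log C>2\lambda$.

It remains to treat $1/\log C\le\lambda\le\lambda_C-\delta$, where $\delta=(\log C)^5/C$. In this range $1-p\ge1/(2\log C)$. Put $j=\lceil(\log C)^4\rceil$, and let $\nu$ be uniform on the partitions with $j$ pairs and $C-2j$ singletons. By symmetry, all $g_{xy}(\nu)$ have the same value $g$.

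In (1), there are $2j$ ordered pairs with value $1$ and $4j(C-2j)$ with value $p^3$. The others have value at most $p^2$. Hence
$$C(C-1)(g-p^2)\le2j(1-p)\big(1+p-2(C-2j)p^2\big).$$
From $p\ge e^\delta p_C$ we get $p^2/(1+p)\ge e^\delta/(2(C-2))$. Since $j/C=o(\delta)$,
$$2(C-2j)p^2\ge(1+p)(1+\delta)(1-2j/C)\ge1+p+\delta/2.$$
It follows that $g\le p^2-C^{-3}$ for large $C$.

We next bound $\beta$. The number $k$ of pairs of $\Pi$ that lie inside $Z$ is $\mathrm{Bin}(j,(1-p)^2)$. If $\Pi'|_Z=\Pi|_Z$, then $\Pi'$ contains these $k$ pairs. Given that it contains $i$ of them, it contains the next with probability $(j-i)/\binom{C-2i}{2}\le1/2$. Therefore
$$\beta\le\mathbb E\,2^{-k}=\big(1-(1-p)^2/2\big)^j\le e^{-(\log C)^2/8}.$$
For large $C$ we have $5(\beta\log C)^{1/3}<C^{-3}$. Lemma 3 then gives a pattern with $\rho_{xy}<p^2$ for all $x\ne y$, that is, with $D>2$. ■

## IX. THE GENERAL CASE

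In this section we prove Theorem 3. The reason for the transition at $\ell$ is that slightly more than $\ell$ rankings of an item can reveal its partition.

**Lemma 6:** Fix $\eta>0$. For large $C$ and every integer $k$ with $(1+\eta)\ell\le k\le C$, some pattern satisfies
$$1-\rho_{xy}\ge\mathbb P(K\ge k)\Big(1-\frac{3\log k}{k}\Big)\qquad\text{for all }x\ne y.$$

*Proof:* We apply Lemma 3 with $Z$ a uniform $k$-subset of $[C]$. Let $\nu$ be the partition obtained by colouring the classes independently and uniformly with $Q=\lfloor k/\log k\rfloor$ colours.

Two classes are confounded only if they have the same colour or neither of their colours occurs in $Z$. Hence
$$g_{xy}(\nu)\le1/Q+(1-2/Q)^k\le2(\log k)/k.$$
At most $Q^Q$ colourings of $Z$ induce a given partition, so $\beta\le Q^{Q-k}=k^{-(1-o(1))k}$. Since $\log C=\ell^\ell\le k^{k/(1+\eta)}$, we have $5(\beta\log C)^{1/3}\le1/k$.

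We obtain a pattern for which $\varphi_{xy}(1/2)\le3(\log k)/k$ conditionally on $K=k$. By Lemma 1(iii), the same bound holds for all larger values of $K$. Averaging over $K$ gives the claim. ■

*Proof of Theorem 3(a):* We use Lemma 4 with $q=\infty$, so that $T=(\log C)^{1+o(1)}$.

First take $k=\lfloor(1-\varepsilon/2)\ell\rfloor$. Then $\Delta\le\mathbb P(K\ge k)+k!/T$. The first term tends to $0$ by Chebyshev's inequality, as the mean and variance of $K$ are at most $\tau$. The second tends to $0$ because $k!\le(\log C)^{1-\varepsilon/2}$. Also $\tau/Q\to0$. Hence $\mathcal E^*\to0$ and $\mathcal E^*=O(\Delta+\tau/\log C)$.

Next take $k=\lfloor\ell\rfloor$, so that $k!=(\log C)^{1+o(1)}$. By (2),
$$\Delta\le\frac{\tau^k}{k!}+\frac1T\sum_{i<k}(i+1)\tau^i\le\tau^\ell(\log C)^{-1+o(1)}.$$
This proves the upper bound.

For the lower bound, apply Lemma 6 with $k=\lceil(1+\eta)\ell\rceil$. We have
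$$\mathbb P(K=k)=\binom Ck(e^\lambda-1)^ke^{-\tau}\ge(\tau/k)^ke^{-\tau}\ge\tau^\ell(\log C)^{-1-\eta-o(1)},$$
and $\eta>0$ is arbitrary. ■

*Proof of Theorem 3(b):* Suppose first that $\tau\le C/\log C$, so that $\mathbb EK=(1-o(1))\tau$. Apply Lemma 6 with $k=\lceil\tau/\sqrt{1+\varepsilon}\rceil\ge\sqrt{1+\varepsilon}\,\ell$. Chebyshev's inequality gives $\mathbb P(K<k)=O(1/\tau)$. Hence $\rho_{xy}=O((\log\tau)/\tau)$ for all pairs, and $\mathcal E^*\ge(1-o(1))\log\tau$.

For the reverse inequality, take any pattern. Given $\Pi$ and $Z$, the set $\Pi(x)\cap Z$ takes at most $K+1$ values as $x$ varies. At least $C^2/(K+1)-C$ ordered pairs $x\ne y$ are therefore confounded. By Jensen's inequality and Lemma 2, some pair has
$$\rho_{xy}\ge\frac1{\tau+1}-\frac1C.$$
Thus $\mathcal E^*\le\log\tau+o(1)$.

For $C/\log C\le\tau\le C\lambda_C$, monotonicity places $\mathcal E^*$ between $(1-o(1))\log C$ and $2\lambda_C=(1+o(1))\log C$. In this range $\max(\log\tau,2\tau/C)\sim\log C$ as well.

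For $\tau\ge C\lambda_C$, Theorem 1(a) gives $\mathcal E^*=2\lambda$, and $\log\tau=\log C+\log\lambda\le(1+o(1))2\lambda$. ■

## X. CONCLUSIONS

For many classes, complete separation is the easiest case of collaborative filtering when an item is ranked by more than about $\frac12\log(2C)$ users of each class, and only then. In the many-item case, suitable overlap lowers the required value of $Nm^2/I$ by a factor of order $C\log\log C/\log C$, and this is the largest possible gain.

We have not determined the constant in Theorem 2, the subpolynomial factor in Theorem 3(a), or the behaviour inside the two transition windows. The smallest number of classes for which overlap can help lies between $4$ and $16$. Our results assume equally likely classes and a fixed $C$, and they concern the amount of data rather than running time.

## APPENDIX: PROOF OF PROPOSITION 1

Write $D=D(\pi,\lambda)$. Under our scaling,
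$$m\to\infty,\qquad m/I=O(1/n),\qquad m\lambda_N\sim\gamma\log n,\qquad m^2/I=\Theta(n^{-1}\log n).$$
We write "w.h.p." for "with probability tending to $1$".

### A. Impossibility

Choose $\eta>0$ with $\gamma D<1-\eta$. The adversary gives the blocks of each item distinct, uniformly random values from the scale. The rankings can then be simulated from the knowledge of who agrees with whom on each item.

Let $U$ consist of the first $\lfloor n^{1-\eta}\rfloor$ users. Let $U'$ consist of those who share no item with another user of $U$. Condition on the sets $S_u$ for $u\in U$, and on the classes of the users outside $U'$. Since $|U|m^2/I\to0$, w.h.p. $|U'|\ge|U|/2$. Also, w.h.p. every class has $(1+o(1))N$ members outside $U$.

Let $J$ be the set of items ranked by $U'$, so that $|J|=o(I)$. For $v\notin U$, expose the events $i\in S_v$, $i\in J$, one at a time. Each has conditional probability at most $m/(I-|J|)$. We can therefore enlarge the set of classes outside $U$ that ranked $i$ to a set $Z_i$, so that the $Z_i$, $i\in J$, are independent copies of $Z$ at a load $(1+o(1))\lambda_N$. This coupling involves neither the partitions nor the classes in $U'$.

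Give the algorithm all sets $S_u$, the classes outside $U'$, the partitions of the items outside $J$, and the view $(Z_i,\Pi_i|_{Z_i},\Pi_i(\sigma(u))\cap Z_i)$ for every $u\in U'$ and $i\in S_u$. This determines all agreements. To succeed, the algorithm must solve $|U'|$ independent classification problems, each based on $m$ independent views. Each has error probability at least $C^{-1}\sum\min(P_x^{\otimes m},P_y^{\otimes m})$, where $x,y$ is a pair attaining $D$.

Let $t$ minimize $\varphi_{xy}$. Let $L$ be the sum of $\log(P_x/P_y)$ over $m$ independent draws from the law $P_x^tP_y^{1-t}/\rho_{xy}$ on the common support. By the choice of $t$, we have $\mathbb EL=0$ if $0<t<1$, $\mathbb EL\ge0$ if $t=0$, and $\mathbb EL\le0$ if $t=1$. In each case $\min((1-t)L,-tL)\ge-|L-\mathbb EL|$. Jensen's inequality gives
$$\sum\min(P_x^{\otimes m},P_y^{\otimes m})=\rho_{xy}^m\,\mathbb E\,e^{\min((1-t)L,\,-tL)}\ge\rho_{xy}^m\,e^{-\sqrt{\operatorname{Var}L}}.$$

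On the common support, $\log(P_x/P_y)$ does not depend on the load and vanishes on the empty view. Hence $\operatorname{Var}L=O(m\lambda_N)=O(\log n)$. By Lemma 1(i), $\rho_{xy}^m=n^{-\gamma D+o(1)}$. The success probability is at most
$$\big(1-n^{-\gamma D-o(1)}\big)^{|U|/2}+o(1)\to0.\qquad■$$

### B. Achievability

Split the users into $r$ groups of nearly equal size, where $r$ is a large constant. Condition on the classes. W.h.p. each class makes up a fraction $(1+o(1))/C$ of each group.

We use an auxiliary *independent model*. Each user orders the items at random. Then $S_u$ consists of the first $m$ items, and $S_u'$ of the first $\mathrm{Bin}(I,m/I)$ items. With the sets $S_u'$, different items are independent, and $\mathbb E|S_u\triangle S_u'|\le\sqrt m$.

*Step 1: rough classification.* Let $V$ be a union of groups. For distinct $u,v\in V$, let $A_{uv}$ count the items that $u$ and $v$ ranked equally and that no other user of $V$ ranked. Put $A_{uu}=0$. We use the norm $\|A\|=\max_{X,Y\subseteq V}|\sum_{X\times Y}A_{uv}|$.

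In the independent model, $\mathbb EA_{uv}=wa_{\sigma(u)\sigma(v)}$ for $u\ne v$, with $w=\Theta(n^{-1}\log n)$. Each sum over $X\times Y$ is a sum of independent variables in $[0,2]$ with total mean $O(n\log n)$. By Bernstein's inequality, a deviation of $n(\log n)^{3/4}$ has probability $e^{-\Omega(n\sqrt{\log n})}$. This allows a union bound over the at most $4^n$ pairs $X,Y$.

An item contributes differently in the two models only if it lies in $(S_u\triangle S_u')\cap(S_v\cup S_v')$ for some $u\ne v$. The expected number of such items is $O(n^2m^{3/2}/I)=o(n\log n)$. In the actual model we therefore have, w.h.p.,
$$\|A-(wa_{\sigma(u)\sigma(v)})\|=o(n^2w).$$

Choose a labelling $\hat\sigma:V\to[C]$ and a $C\times C$ matrix $b$ that minimize $\|A-(b_{\hat\sigma(u)\hat\sigma(v)})\|$. The true and the fitted block matrices are then within $o(n^2w)$ of each other.

Suppose that one estimated class contains sets $X$ and $Y$ of equal size from true classes $x\ne y$. Let $V_x$ be the set of class $x$ users in $V$. The fitted matrix has equal sums over $X\times V_x$ and $Y\times V_x$. For the true matrix these sums differ by $w|X||V_x|(1-a_{xy})$. Since $D>0$ forces $a_{xy}<1$, we get $|X|=o(n)$.

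Each estimated class thus lies in one true class, up to $o(n)$ users. There are $C$ of each, so $\hat\sigma$ equals $\sigma$ up to renaming and $o(n)$ errors.

*Step 2: estimating the views.* Let $G$ be the union of two groups, $G'$ a third group, and $W$ the set of remaining users. Apply Step 1 to $W$ and to $G'$ separately. The procedure below never needs to match the names used in $W$ with those used in $G'$, so in the analysis we give all estimated classes their true names.

For each item and each estimated class of $W$ that ranked it, pick one such user as a representative. A user outside $W$ forms a view of the item from the agreements among these representatives and itself. Let $\tilde P_x$ be the empirical distribution, over all items, of the view that a user of class $x$ would form. Let $P_x$ now refer to the load $(1-3/r)\lambda_N$. We claim that w.h.p.
$$\|\tilde P_x-P_x\|_1=o(\lambda_N).$$

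In the independent model with true classes, the views of different items are independent, and their law is within $o(\lambda_N)$ of $P_x$. The count of each nonempty view has variance $O(\lambda_NI)$, and $\lambda_NI=Nm\to\infty$. So the claim holds there by Chebyshev's inequality. Passing to the actual sets and the estimated classes w.h.p. alters only $o(nm)=o(\lambda_NI)$ items, which proves the claim.

Condition on the partitions and on the data of $W$. Each user of class $x$ outside $W$ independently sees $m$ draws without replacement from a population with law $\tilde P_x$. We use Theorem 4 of [12]: the expectation of a continuous convex function of a sum of such draws is at most its value for draws with replacement. In particular, by Chernoff's bound, w.h.p. every such user sees $O(\log n)$ nonempty views.

Let $\hat P_x$ be the empirical distribution of all views seen by the estimated class $x$ of $G'$. The misclassified users account for $o(n\log n)=o(nm\lambda_N)$ nonempty views. Chebyshev's inequality for the true classes then gives $\|\hat P_x-P_x\|_1=o(\lambda_N)$ w.h.p.

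*Step 3: exact classification.* Let $M$ be a large constant. For each unordered pair $x,y$, choose $t\in[0,1]$ and a function $f$ from views to $[-M,M]$ that minimize
$$\max\Big(\sum\hat P_xe^{-(1-t)f},\ \sum\hat P_ye^{tf}\Big).\tag{3}$$
For a user in $G$, say that $x$ beats $y$ if the sum of $f$ over the user's views is positive, and that $y$ beats $x$ otherwise. Assign the user to the class that beats all others, if there is one.

Replacing $\hat P$ by $P$ or by $\tilde P$ changes (3) by $o(\lambda_N)$, uniformly in $t$ and $f$. Under $P$, take $0<t<1$ and let $f$ be $\log(P_x/P_y)$ truncated to $[-M,M]$, with $f=0$ where both probabilities vanish. Truncation affects only nonempty views, so (3) is at most
$$\varphi_{xy}(t)+C\lambda_Ne^{-M\min(t,1-t)}.$$

Fix $D'$ with $1/\gamma<D'<D$. By Lemma 1(i), if $r$ and $M$ are large enough, the chosen $t$ and $f$ make (3), evaluated under $\tilde P$, at most $e^{-\lambda_ND'}$ for large $N$. They were chosen without using the sets $S_u$, $u\in G$. By Markov's inequality and the comparison from [12], a user's true class loses a given test with probability at most
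$$e^{-m\lambda_ND'}=n^{-\gamma D'+o(1)}=o(1/n).$$

Hence $G$ is partitioned correctly w.h.p. Repeat the procedure with $G$ equal to the union of the first group and each other group in turn. Joining the $r-1$ partitions along the first group identifies all classes. The algorithm uses only $C$, $r$, $M$ and the observed agreements. ■
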